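\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\WP}{\mathrm{WPROP}}
\newcommand{\T}{\mathbb T}
\newcommand{\bb}{\mathbf b}

\title{\bf Horizon Information for Weighted Chore Division\\ with Upgrade Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under item-level upgrade recourse, $n$ equally responsible agents with additive costs can divide arriving chores proportionally up to one chore without knowing the horizon (the number of chores). We ask how much a deterministic algorithm must be told about an unbounded horizon when the agents have unequal weights. For every real $b\ge1$, we show that the number of distinct messages needed for weighted proportionality up to $b$ chores, in the worst case over weights, \emph{equals} the number of translates of an explicit polytope needed to cover a torus. This yields five regimes. For fixed $b$, the number of bits is $\log_2 n!\pm O(\log n)$ at $b=1$, $\Theta(n)$ for $1<b<3/2$, $\Theta(\log n)$ at $b=3/2$, $\log_2\log n\pm O(1)$ for $3/2<b<2$, and zero for $b\ge2$. The first two bounds hold for almost every weight vector, including some arbitrarily close to equal weights. Without information, the optimal worst-case value of $b$ is exactly $2-1/(n-1)$, and our algorithm for $b=1$ retains this guarantee when its message is wrong. In contrast, for almost every weight vector, no finite number of messages suffices for weighted envy-freeness up to one chore.
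\end{abstract}

\section{Introduction}
In a support team with three full-time members and one half-time member, the last should handle a seventh of the tickets, not a quarter. Unequal obligations of this kind are common: a reviewer may agree to a reduced load, and departments of different sizes may share one service desk. The usual response is weighted round robin, which routes requests in proportion to each recipient's capacity. This balances the \emph{number} of requests. It need not balance effort, since people disagree about which requests are hard, and the hardest may be yet to come.

\citet{HTchores} showed how to balance effort among equally responsible agents. In their model of \emph{upgrade recourse}, assignments may be revised provided that each chore held by an agent has its own replacement that costs her no more. Their algorithm, \emph{insertion}, maintains the outcome of any fixed picking sequence. With round robin, the allocation is always envy-free up to one chore, and hence proportional up to one chore. They also identified the \emph{horizon}, the total number of chores, as useful information. The last turns of a picking sequence receive the worst chores, so an algorithm benefits from knowing where the sequence will end.

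Unequal weights create no obstacle offline: a suitable picking sequence is weighted envy-free up to one chore, and hence weighted proportional up to one chore~\citep{WZZ}. That sequence is constructed backward from the last turn, however, so running it online uses the exact horizon. This leads to our question: \emph{How much must be known about the number of chores in order to divide them fairly among agents with unequal obligations?}

One might expect little to be needed when the weights are nearly equal. In fact, for almost every weight vector, proportionality up to one chore requires at least $(n-1)!$ distinct messages about the horizon. To see where this number comes from, give each agent a \emph{balance} that rises by one on each of her turns and falls by her weight at every step. Her fairness guarantee is determined by how far her balance is above its earlier minimum, which we normalize to zero. The algorithm controls the integer parts of the balances, but their fractional parts depend only on the time. For typical weights, $n-1$ fractional parts eventually approach $1$ together, so the balances, whose sum is constant, total at least $n-1$. Proportionality up to one chore requires every balance to be at most $1$. These two conditions leave only a simplex of volume $1/(n-1)!$, so one sequence serves at most that fraction of the horizons.

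\subsection{Our Results}
Throughout, costs are additive, algorithms are deterministic, recourse is item-level, and the horizon is unbounded. An allocation is $\WP(b)$ if each agent's cost exceeds her weighted proportional share by at most $b$ times the cost of her most costly chore. We call $b$ the \emph{tolerance}; $b=1$ gives the standard notion WPROP1. Let $K_n(b)$ be the number of messages about the horizon needed for $\WP(b)$, in the worst case over the weights of $n$ agents. Our main result is an exact formula. For all $n\ge2$ and $b\ge1$, the number $K_n(b)$ is the least number of translates of
\[
 \bigl\{f\in[0,1]^{n-1}: f_1+\dots+f_p\le 1+(b-1)p\ \text{ for all } p\le n-1\bigr\}
\]
that cover the torus $(\mathbb R/\mathbb Z)^{n-1}$ (Theorem~\ref{thm:main}). Table~\ref{tab:results} lists the consequences.

In Section~\ref{sec:sequences}, we show that numerical costs are of no help for these guarantees. For every weight vector, tolerance, and set of possible horizons, a fixed picking sequence succeeds whenever any algorithm does (Theorem~\ref{thm:reduction}).

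Section~\ref{sec:upper} turns each translate of the polytope into a picking sequence. For WPROP1, we can also protect fully against errors: if the message is wrong, the algorithm still maintains tolerance $2-1/(n-1)$, which is the optimal worst-case tolerance without any message (Theorem~\ref{thm:robust}).

Section~\ref{sec:lower} proves the matching lower bound. For \emph{generic} weights, meaning weights that are linearly independent over $\mathbb Q$, it also shows that WPROP1 always needs exactly $K_n(1)$ messages and that no finite number suffices for weighted envy-freeness up to one chore (Theorem~\ref{thm:generic}). Irrationality is not essential to the worst case, since rational weights also attain $K_n(b)$.

Section~\ref{sec:count} estimates the covering number. It changes abruptly at $b=3/2$: the number of messages is exponential in $n$ for fixed $1<b<3/2$, polynomial at $b=3/2$, and logarithmic for fixed $3/2<b<2$ (Theorem~\ref{thm:count}).

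\paragraph{Comparison with goods.}
For goods, the weighted picking sequences that guarantee envy-freeness or proportionality up to one item do not depend on the horizon~\citep{CSS}. Insertion~\citep{HTgoods} therefore maintains either property with no information at all. The hierarchy in Table~\ref{tab:results} is specific to chores.

\begin{table}[t]
\centering
\caption{Horizon information needed in the worst case over weights (Theorems~\ref{thm:main}, \ref{thm:generic}, and~\ref{thm:count}). Asymptotic entries are for fixed $b$, and the rate $I>0$ is defined in~\eqref{eq:rate}. The first three rows hold for every generic weight vector.}
\label{tab:results}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Guarantee & Messages & Bits\\
\midrule
WEF1 & No finite number & Unbounded\\
WPROP1 & Between $(n-1)!$ and $O(n!\log n)$ & $\log_2n!\pm O(\log n)$\\
$\WP(b)$, $1<b<3/2$ & $\exp\bigl(I(b-1)\,n\pm O(\log n)\bigr)$ & $\Theta(n)$\\
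$\WP(3/2)$ & Between $(n-1)/3$ and $O(n^{3/2}\log n)$ & $\Theta(\log n)$\\
$\WP(b)$, $3/2<b<2$ & $\Theta(\log n)$ & $\log_2\log n\pm O(1)$\\
$\WP(b)$, $b\ge2-1/(n-1)$ & $1$ (this threshold is exact) & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Upgrade recourse and insertion are due to \citet{HTgoods}, building on the monotonicity of picking sequences~\citep{CSS}. The closest work is the study of chores by \citet{HTchores}, which assumes equal weights. It uses $O(\log n)$ bits about the horizon to improve maximin share guarantees, and it counts the messages needed to approximate envy-freeness up to any chore. We adopt that measure of information. Our reduction also develops two devices from their lower bound: increasing costs prevent reassignment, and a large jump in an agent's costs makes her past irrelevant.

Offline, WPROP1 allocations of chores always exist~\citep{AMS}, and \citet{WZZ} obtain weighted envy-freeness up to one chore by a reversed picking sequence. \citet{CSHS} study weighted fairness notions for goods that involve a fraction of an item, as our tolerance does.

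Our sequences are related to the \emph{chairman assignment problem}. For any weights, some sequence keeps every agent within $1-1/(2n-2)$ turns of her share in every prefix~\citep{Meijer,Tijdeman}. Subtracting two prefixes gives the bound $2-1/(n-1)$ on every interval, so our upper bound without messages follows from known results. \citet{LR} extend that bound to items of different sizes and give a three-agent example with interval discrepancy $1.32$. Our results imply that $2-1/(n-1)$ is tight for intervals for every $n$. \citet{Schneider} proves a prefix lower bound of $1-1/n$ for generic weights, and \citet{BCCSY} describe Tijdeman's sequences, with arbitrary starting points, as codings of torus translations. We borrow both Tijdeman's earliest-deadline method and this geometric viewpoint. These works seek one sequence that is accurate at all times, whereas we seek the smallest family in which some member is accurate on all intervals ending at any given time.

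\section{Model and Horizon Information}
\label{sec:model}
Agents $[n]=\{1,\dots,n\}$, with $n\ge2$, have known positive weights $w=(w_1,\dots,w_n)$ summing to $1$. Chores $z_1,\dots,z_m$ arrive one at a time and form the set $D$. Each agent $i$ has a nonnegative additive cost function $c_i$. When $z_t$ arrives, the algorithm learns its costs and partitions the first $t$ chores into bundles $A_1^{(t)},\dots,A_n^{(t)}$. The final bundles are $A_1,\dots,A_n$.

We write $y^+=\max\{y,0\}$, and $\{y\}$ denotes the fractional part, taken coordinatewise for vectors. Let $d=n-1$, $\T=\mathbb R/\mathbb Z$, and $\bar w=(w_1,\dots,w_d)$.

\subsection{Fairness}
For $\bb=(b_1,\dots,b_n)\ge0$, an allocation is $\WP(\bb)$ if every agent with a nonempty bundle satisfies
\[
 c_i(A_i)\le w_ic_i(D)+b_ih_i,\qquad\text{where } h_i=\max_{z\in A_i}c_i(z).
\]
We write $b$ in place of $\bb$ when all tolerances equal $b$. An allocation is \emph{weighted envy-free up to one chore} (WEF1) if $(c_i(A_i)-h_i)/w_i\le c_i(A_j)/w_j$ whenever $A_i\ne\varnothing$ and $j\ne i$. Multiplying by $w_iw_j$ and summing over $j\ne i$ gives $(1-w_i)(c_i(A_i)-h_i)\le w_i(c_i(D)-c_i(A_i))$. Hence
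\begin{equation}
\label{eq:wef}
 \text{WEF1 implies }\WP(1-w_1,\dots,1-w_n).
\end{equation}

\subsection{Upgrade Recourse}
An algorithm has (item-level) \emph{upgrade recourse} if, for every $t$ and $i$, some injection $\phi:A_i^{(t-1)}\to A_i^{(t)}$ satisfies $c_i(\phi(z))\le c_i(z)$ for all $z$. We use the following result.

\begin{lemma}[{\citealp[Lemma~3.1]{HTchores}}]
\label{lem:insertion}
For every sequence $\sigma\in[n]^{\mathbb N_+}$, there is an online algorithm with upgrade recourse, called insertion, whose allocation at each time $t$ is obtained by letting $\sigma_1,\dots,\sigma_t$ in turn pick a least costly remaining chore among $z_1,\dots,z_t$.
\end{lemma}

\subsection{Messages and Coverings}
\begin{definition}
A guarantee is \emph{achievable with $k$ messages} if there are a map $\pi:\mathbb N_+\to[k]$ and $k$ online algorithms with upgrade recourse such that, on every instance with $m$ chores, the final allocation of algorithm $\pi(m)$ satisfies the guarantee. The map and the algorithms may depend on $w$. Let $K(w,b)$ be the least such $k$ for $\WP(b)$, and let $K_n(b)=\sup_wK(w,b)$.
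\end{definition}

For $\beta\ge0$, define the \emph{ballot polytope}
\[
 B_d(\beta)=\bigl\{f\in[0,1]^d: f_1+\dots+f_p\le1+\beta p\ \text{ for all }p\in[d]\bigr\}.
\]
A \emph{shift} $\theta\in\T^d$ \emph{covers} $u\in\T^d$ if $\{u+\theta\}\in B_d(\beta)$. Replacing a coordinate $1$ by $0$ preserves membership in $B_d(\beta)$, so it is equivalent to require that $u+\theta$ be congruent to some point of $B_d(\beta)$. In particular, each shift covers a closed set. Let $\kappa_d(\beta)$ be the least number of shifts that together cover $\T^d$. Since $[0,1/d]^d\subseteq B_d(\beta)$, we have $\kappa_d(\beta)\le d^d$.

\section{Picking Sequences Are Optimal}
\label{sec:sequences}
Given a sequence $\sigma$, let $N_i(t)$ count agent $i$'s turns among the first $t$. Her \emph{excess} at time $t$ is
\[
 x_i(t)=\max_{0\le s\le t}\bigl(N_i(t)-N_i(s)-w_i(t-s)\bigr).
\]
It obeys Lindley's recursion from queueing theory:
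\begin{equation}
\label{eq:lindley}
 x_i(0)=0,\qquad x_i(t)=\bigl(x_i(t-1)+\mathbf 1[\sigma_t=i]-w_i\bigr)^+.
\end{equation}
We call $\sigma$ \emph{$\bb$-good at $m$} if $x_i(m)\le b_i$ for all $i$.

\begin{theorem}
\label{thm:reduction}
Fix $w$, $\bb$, and $H\subseteq\mathbb N_+$. Some algorithm with upgrade recourse guarantees $\WP(\bb)$ at every horizon in $H$ if and only if some sequence is $\bb$-good at every horizon in $H$. Necessity holds even if every agent's costs are positive and strictly increase with arrival order.
\end{theorem}
For necessity, the adversary must expose the worst interval of each agent without knowing when it will end. The recursion~\eqref{eq:lindley} makes this possible, because that interval begins when her excess was last zero.

\begin{proof}
Suppose that $\sigma$ is $\bb$-good at $m$, and run insertion. Fix an agent $i$ with $A_i\ne\varnothing$, and let $s(\lambda)$ be the number of chores that cost her more than $\lambda$. She can pick such a chore only in the last $s(\lambda)$ turns, of which she owns at most $w_is(\lambda)+b_i$. Therefore
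\[
 c_i(A_i)=\int_0^{h_i}\bigl|\{z\in A_i:c_i(z)>\lambda\}\bigr|\,d\lambda
 \le\int_0^{h_i}\bigl(w_is(\lambda)+b_i\bigr)\,d\lambda\le w_ic_i(D)+b_ih_i.
\]

Conversely, fix an algorithm with the stated guarantee and $\eps\in(0,1)$. Let $\sigma_t$ be the agent who holds $z_t$ at time $t$, and define the excesses from this sequence. Present the costs $c_i(z_t)=Q_i(t)(1-\eps2^{-t})$, where
\[
 Q_i(t)=\begin{cases}
 \bigl(1+\sum_{s<t}Q_i(s)\bigr)/\eps&\text{if }x_i(t-1)=0,\\
 Q_i(t-1)&\text{otherwise.}
 \end{cases}
\]
These costs are positive and strictly increasing, so no chore ever changes owners~\citep{HTchores}. Indeed, each old chore must be replaced by one that arrived no later, and the replacements are distinct. By induction, each chore is its own replacement.

Let $m\in H$ and $x_i(m)>0$, and let $s<m$ be the last time with $x_i(s)=0$. Then $Q_i(t)$ has a constant value $Q$ for $s<t\le m$, and~\eqref{eq:lindley} gives $x_i(m)=N_i(m)-N_i(s)-w_i(m-s)$. The first $s$ chores together cost agent $i$ at most $\eps Q$. Thus, at time $m$,
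\[
 c_i(A_i)\ge Q\bigl(N_i(m)-N_i(s)-\eps\bigr),\qquad c_i(D)\le Q(m-s+\eps),\qquad h_i\le Q.
\]
The guarantee now implies $x_i(m)\le b_i+2\eps$.

We have obtained one sequence for each $\eps$. Since $[n]^{\mathbb N_+}$ is compact, these sequences have a pointwise limit along some values $\eps\to0$. Each $x_i(m)$ depends on only $m$ turns, so the limit is $\bb$-good throughout $H$.
\end{proof}

For example, WPROP1 cannot be maintained without messages for $w=(0.49,0.32,0.19)$. A sequence that is $1$-good at all times avoids the blocks $11$, $22$, and $212$, so every four consecutive turns include agent~$3$. By time $8$, she has two turns within five, whereas her allowance is $1+5\cdot0.19<2$. This is the obstruction with periods $(2,3,5)$ known from patrolling~\citep{KS}.

By Theorem~\ref{thm:reduction}, $K(w,b)$ is the least size of a family of sequences in which some member is $b$-good at each horizon. It follows that lower bounds survive small changes of the weights.

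\begin{corollary}
\label{cor:open}
For all $b$ and $k$, the set of weight vectors with $K(w,b)>k$ is open.
\end{corollary}
\begin{proof}
If $K(w,b)>k$, every $k$-tuple of sequences has a horizon at which no member is $b$-good. By compactness, these horizons can be bounded by a single number $M$. There are finitely many $k$-tuples of words of length $M$, so their failure is witnessed by finitely many strict linear inequalities in $w$.
\end{proof}

\section{Maintaining Proportionality by Deadlines}
\label{sec:upper}
Given a sequence and a vector $a\in\mathbb R^n$, define agent $i$'s \emph{balance} as
\[
 X_i(t)=a_i+N_i(t)-w_it.
\]
The sum of the balances is constant, their fractional parts do not depend on the sequence, and
\begin{equation}
\label{eq:balance}
 x_i(t)=X_i(t)-\min_{0\le s\le t}X_i(s).
\end{equation}
It therefore suffices to keep the balances nonnegative at all times and at most $b$ at the horizons of interest.

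In this section, order the agents so that $w_1\ge\dots\ge w_n$. Fix $b\ge1$ and $\alpha\in\T^n$ with $\sum_i\alpha_i=0$; the vector $\alpha$ will specify $a$ modulo $1$. Let $\xi_i(m)$ be the number in $(b-1,b]$ that is congruent to $\alpha_i-w_im$. This is the largest possible balance at time $m$ that does not exceed $b$. Call $m$ \emph{$b$-safe for $\alpha$} if
\begin{equation}
\label{eq:safe}
 \xi_1(m)+\dots+\xi_p(m)\ge p-1\qquad\text{for all }p\in[n-1].
\end{equation}
The inequality then also holds for $p=n$, since $\sum_i\xi_i(m)$ is an integer and $\xi_n(m)>0$.

\begin{lemma}[One sequence serves all safe horizons]
\label{lem:deadline}
There are a vector $a\equiv\alpha\pmod1$ with $\sum_ia_i=n-1$ and a sequence $\sigma$ such that all balances are always nonnegative and $\sigma$ is $b$-good at every horizon that is $b$-safe for $\alpha$.
\end{lemma}
\begin{proof}
Start with $a=\{\alpha\}$, whose sum is an integer at most $n-1$. Until the sum equals $n-1$, add $1$ to a coordinate minimizing $a_i/w_i$. Let $\tau$ be the final value of $\min_ia_i/w_i$. This minimum never decreases during the process, so
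\begin{equation}
\label{eq:initial}
 w_i\tau\le a_i\le w_i\tau+1\qquad\text{for all }i.
\end{equation}

\paragraph{Lower and upper quotas.}
Put $L_i(t)=\lceil w_it-a_i\rceil$ and $U_i(t)=\lfloor w_it-a_i+b\rfloor$. Then $X_i(t)\ge0$ means $N_i(t)\ge L_i(t)$, and $X_i(t)\le b$ means $N_i(t)\le U_i(t)$. Both quotas are nondecreasing, and $\xi_i(m)=a_i+U_i(m)-w_im$. We claim that, for every safe $m$ and every integer $t\ge0$,
\begin{align}
 \sum_iU_i(m)&\ge m,\label{eq:q1}\\
 \sum_iL_i(t)^+&\le t,\label{eq:q2}\\
 \sum_i\bigl(L_i(t)-U_i(m)\bigr)^+&\le(t-m)^+.\label{eq:q3}
\end{align}
Inequality~\eqref{eq:q1} is~\eqref{eq:safe} for $p=n$. For~\eqref{eq:q2}, we use~\eqref{eq:initial}. If $t\le\tau$, every $L_i(t)$ is nonpositive. If $t>\tau$, every $L_i(t)$ is nonnegative, and their sum is less than $t-(n-1)+n=t+1$.

For $t\le m$, inequality~\eqref{eq:q3} follows from $L_i(t)\le L_i(m)\le U_i(m)$, which uses $b\ge1$. For $t=m+s$ with $s>0$, we have $L_i(t)-U_i(m)=\lceil w_is-\xi_i(m)\rceil$. The agents with $w_is>b-1$ form an initial segment $[p]$. Since $\xi_i(m)\in(b-1,b]$, their terms are nonnegative and all other terms are nonpositive. If $p=0$, we are done. Otherwise, \eqref{eq:safe} shows that the left-hand side of~\eqref{eq:q3} is
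\[
 \sum_{i\le p}\lceil w_is-\xi_i(m)\rceil<s-\sum_{i\le p}\xi_i(m)+p\le s+1.
\]

\paragraph{The sequence.}
Let $m(t)$ be the first safe horizon that is at least $t$. Agent $i$ is \emph{eligible} at turn $t$ if $N_i(t-1)<U_i(m(t))$; if $m(t)$ does not exist, everyone is eligible. Some agent is eligible by~\eqref{eq:q1}. Give turn $t$ to an eligible agent with the smallest \emph{deadline} $(a_i+N_i(t-1))/w_i$.

\paragraph{The balances stay nonnegative.}
Suppose that $N_j(t)<L_j(t)$ for some $j$ and $t$. At any turn $r$, agent $i$'s deadline is below $t$ exactly when $N_i(r-1)<L_i(t)$. Let $r\le t$ be the last turn whose owner had deadline at least $t$, with $r=0$ if there is none. Each of the turns $r+1,\dots,t$ reduces $\sum_i(L_i(t)-N_i(\cdot))^+$ by one, and this sum is still positive at time $t$. Hence
\begin{equation}
\label{eq:backlog}
 \sum_i\bigl(L_i(t)-N_i(r)\bigr)^+>t-r.
\end{equation}
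For $r=0$, this contradicts~\eqref{eq:q2}. For $r\ge1$, every agent with $N_i(r)<L_i(t)$, including $j$, had an earlier deadline than the owner of turn $r$ and must have been ineligible. Thus $m(r)$ exists, and $N_i(r)\ge U_i(m(r))$ for all these agents. By~\eqref{eq:q3}, the left-hand side of~\eqref{eq:backlog} is at most $(t-m(r))^+\le t-r$, again a contradiction.

Finally, let $m$ be safe. An agent with no turn up to time $m$ has excess zero. If agent $i$'s last turn up to time $m$ is $t$, then $N_i(m)=N_i(t)\le U_i(m(t))\le U_i(m)$. By~\eqref{eq:balance}, $x_i(m)\le X_i(m)\le b$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every weight vector $w$ and every $b\ge1$, we have $K(w,b)\le\kappa_d(b-1)$.
\end{theorem}
\begin{proof}
Take $\kappa_d(b-1)$ shifts that cover $\T^d$. For each shift $\theta$, set $\alpha_i=b-\theta_i$ for $i\le d$, and choose $\alpha_n$ so that $\sum_i\alpha_i=0$ in $\T$. Then $\xi_i(m)=b-\{w_im+\theta_i\}$ for $i\le d$, so~\eqref{eq:safe} says precisely that $\theta$ covers $m\bar w$. The message for horizon $m$ names such a shift, and the algorithm runs insertion with the sequence of Lemma~\ref{lem:deadline}.
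\end{proof}

For WPROP1, an explicit message is the list of the numbers $\{w_im\}$, $i\le d$, each rounded down to a multiple of $1/d$. It has $d^d$ possible values, so its length is optimal up to a factor $1+o(1)$ by Theorems~\ref{thm:main} and~\ref{thm:count}. We next show that an algorithm for WPROP1 need not trust its message.

\begin{theorem}
\label{thm:robust}
For every $w$, there is an algorithm with upgrade recourse and at most $\kappa_d(0)$ messages that guarantees WPROP1 at the final horizon when its message is correct, and $\WP(2-1/(n-1))$ at every prefix for every message.
\end{theorem}
\begin{proof}
Take $\kappa_d(0)$ shifts covering $\T^d$, and define their vectors $\alpha$ as above with $b=1$. Adding a common vector to all shifts preserves the covering. For almost every such vector, $\alpha_i-w_im\ne0$ in $\T$ for all $i\in[n]$, all $m\ge1$, and all our vectors $\alpha$. We may thus assume this property.

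Let $b^*=2-1/d$. Every horizon is $b^*$-safe for every $\alpha$, because $p\le d$ numbers exceeding $1-1/d$ have sum greater than $p-1$. For each $\alpha$, use the sequence that Lemma~\ref{lem:deadline} gives for tolerance $b^*$. It is $b^*$-good at all times.

If the message is correct, then $m$ is also $1$-safe for $\alpha$. No $X_i(m)$ is an integer, so the numbers $\xi_i(m)$ for tolerance $1$ are the fractional parts $\{X_i(m)\}$. Their sum is therefore at least $n-1$. The balances are nonnegative and sum to $n-1$, so each equals its fractional part. Hence $x_i(m)\le X_i(m)<1$ for all $i$.
\end{proof}

\section{Limits of Horizon Information}
\label{sec:lower}
We now show that every family of sequences for suitably chosen weights yields a covering. We use Kronecker's theorem: if $1,v_1,\dots,v_p$ are linearly independent over $\mathbb Q$, then, for every $M$, the multiples $m(v_1,\dots,v_p)$ with $m\ge M$ are dense in $\T^p$. For generic $w$, this applies to any $n-1$ of the weights.

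\subsection{The Optimal Number of Messages}
The first lemma shows that the balances of Section~\ref{sec:upper} are present in every useful sequence.

\begin{lemma}
\label{lem:normal}
Suppose that $\sigma$ is $\bb$-good at infinitely many horizons. Then there is a vector $a$ for which the balances are always nonnegative and, for every $\delta>0$, all sufficiently large good horizons $m$ satisfy $X_i(m)\le b_i+\delta$ for all $i$.
\end{lemma}
\begin{proof}
Let $a_i(t)=\max_{0\le s\le t}(w_is-N_i(s))$, which is nonnegative and nondecreasing. We have $x_i(t)=a_i(t)+N_i(t)-w_it$, so $\sum_ia_i(m)=\sum_ix_i(m)\le\sum_ib_i$ at every good horizon. Hence $a_i(t)$ has a finite limit $a_i$. With this choice, $X_i(t)-x_i(t)=a_i-a_i(t)$ is nonnegative and tends to zero.
\end{proof}

The second lemma is a converse to~\eqref{eq:safe}. A group of $p$ agents that carries nearly all the weight must keep a total balance of nearly $p-1$.

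\begin{lemma}
\label{lem:reserve}
Let $p\in[n]$ and $\delta\in(0,1)$, and suppose that $1,w_2,\dots,w_p$ are linearly independent over $\mathbb Q$. There is a number $T_p\ge1$, depending only on $\delta,w_2,\dots,w_p$, such that balances that are always nonnegative satisfy
\[
 \sum_{i\le p}X_i(t)\ge(p-1)(1-\delta)-T_p\sum_{i>p}w_i\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
For $p=1$, take $T_1=1$. Otherwise, for each integer $s\ge0$, consider the open set of points $(y_2,\dots,y_p)\in\T^{p-1}$ with $\{y_i-w_is\}>1-\delta$ for all $i$. By Kronecker's theorem, these sets cover $\T^{p-1}$. By compactness, those with $s\le T_p$ do so for some $T_p\ge1$.

Since $X_i(t+s)\equiv X_i(t)-w_is\pmod1$ and the balances are nonnegative, some $s\le T_p$ gives $\sum_{i\le p}X_i(t+s)\ge(p-1)(1-\delta)$. In one step, this sum increases by at most $1-\sum_{i\le p}w_i=\sum_{i>p}w_i$, and the claim follows.
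\end{proof}

\begin{theorem}
\label{thm:main}
For every $n\ge2$ and $b\ge1$,
\[
 K_n(b)=\kappa_{n-1}(b-1).
\]
Some rational weight vector requires this many messages, even when all agents have the same strict ranking of the chores.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Put $\beta=b-1$. We first observe that
\begin{equation}
\label{eq:continuity}
 \kappa_d(\beta+\eta)=\kappa_d(\beta)\qquad\text{for all sufficiently small }\eta>0.
\end{equation}
Indeed, $\kappa_d$ is nonincreasing and integer-valued. Suppose that $k$ shifts suffice at $\beta+\eta$ for arbitrarily small $\eta$, and choose values $\eta\to0$ along which these shifts converge. For any $u$, some index $j$ covers $u$ infinitely often. The corresponding points of $B_d(\beta+\eta)$ have a limit point in $B_d(\beta)$, so the $j$th limiting shift covers $u$ at $\beta$.

\paragraph{Choosing the weights.}
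Fix $\delta\in(0,1)$ with $\kappa_d(\beta+2\delta)=\kappa_d(\beta)$. Choose positive numbers $w_2,\dots,w_n$ in order, so that $1,w_2,\dots,w_i$ are linearly independent over $\mathbb Q$ and $w_i\le\delta/(nT_p)$ for every $p<i$. This is possible because $T_p$ depends only on $\delta$ and on weights already chosen. Set $w_1=1-\sum_{i\ge2}w_i>0$. Then $w$ is generic, and by Lemma~\ref{lem:reserve}, balances that are always nonnegative satisfy
\begin{equation}
\label{eq:reserve}
 \sum_{i\le p}X_i(t)\ge p-1-p\delta\qquad\text{for all }p\text{ and }t.
\end{equation}

\paragraph{From sequences to shifts.}
Let $k=K(w,b)$. By Theorem~\ref{thm:reduction}, there are $k$ sequences such that one of them is $b$-good at each horizon. Discard those that are good only finitely often. For each remaining sequence, take the balances from Lemma~\ref{lem:normal}. At a sufficiently large good horizon $m$, the numbers $f_i=b+\delta-X_i(m)$ are nonnegative, and~\eqref{eq:reserve} gives
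\[
 f_1+\dots+f_p\le1+(\beta+2\delta)p\qquad\text{for all }p\in[d].
\]
Their fractional parts satisfy the same inequalities. Moreover, $f_i\equiv w_im+\theta_i\pmod1$, where $\theta_i=b+\delta-a_i$ depends on the sequence but not on $m$. Thus $\theta$ covers $m\bar w$ at parameter $\beta+2\delta$.

At most $k$ shifts therefore cover $m\bar w$ for all sufficiently large $m$. These points are dense and the covered set is closed, so $k\ge\kappa_d(\beta+2\delta)=\kappa_d(\beta)$. Corollary~\ref{cor:open} transfers this bound to nearby rational weights. The statement about rankings follows from the last sentence of Theorem~\ref{thm:reduction}.
\end{proof}

\subsection{Generic Weights and WEF1}
The weights in the preceding proof have very different magnitudes. The strongest lower bounds do not need this feature. Let $V_1,V_2,\dots$ be independent and uniform on $[0,1]$.

\begin{theorem}
\label{thm:generic}
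For every $n\ge2$ and every generic weight vector $w$, the following hold.
\begin{enumerate}
\item[(a)] $K(w,1)=\kappa_{n-1}(0)\ge(n-1)!$.
\item[(b)] $K(w,b)\ge1/\Pr[V_1+\dots+V_{n-1}\le1+n(b-1)]$ for every $b\ge1$.
\item[(c)] WEF1 is not achievable with any finite number of messages.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\WP(\bb)$ is achievable with $k$ messages, and put $\Lambda=\sum_ib_i-(n-1)$. Take sequences and balances as in the preceding proof. Lemma~\ref{lem:reserve}, applied with $p=n$ and $\delta\to0$, gives $\sum_iX_i(t)\ge n-1$.

Now fix $\delta>0$. At a sufficiently large good horizon, the numbers $f_i=b_i+\delta-X_i(m)$ are nonnegative and sum to at most $\Lambda+n\delta$. By the same density argument, $\T^d$ is covered by at most $k$ translates of
\[
 S_\delta=\bigl\{f\in[0,1]^d:f_1+\dots+f_d\le\Lambda+n\delta\bigr\}.
\]
In particular, $k\cdot\mathrm{vol}(S_\delta)\ge1$. Letting $\delta\to0$ proves~(b), and for $b=1$ the resulting bound is $d!$. When $b=1$, we also have $S_\delta\subseteq B_d(n\delta)$, so $k\ge\kappa_d(0)$ by~\eqref{eq:continuity}. Together with Theorem~\ref{thm:upper}, this proves~(a). For~(c), use~\eqref{eq:wef} with $b_i=1-w_i$. Then $\Lambda=0$ and $\mathrm{vol}(S_\delta)\to0$, a contradiction.
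\end{proof}

Generic weight vectors have full measure. By Corollary~\ref{cor:open}, the vectors that need $\kappa_{n-1}(0)$ messages for WPROP1 therefore form an open dense set. This set contains rational vectors arbitrarily close to $(1/n,\dots,1/n)$, where one message suffices.

\section{Counting the Messages}
\label{sec:count}
It remains to estimate $\kappa_d(\beta)$. A point $f$ of the cube lies in $B_d(\beta)$ exactly when the walk with steps $f_i-\beta$ never exceeds $1$. For a uniformly random point, the drift of this walk changes sign at $\beta=1/2$, which explains the transition at $b=3/2$. For $0<\beta<1/2$, let
\begin{equation}
\label{eq:rate}
 I(\beta)=\max_{\lambda>0}\left(\ln\frac{\lambda}{1-e^{-\lambda}}-\lambda\beta\right)>0
\end{equation}
be the large-deviation rate of the uniform distribution.

\begin{theorem}
\label{thm:count}
For every $d\ge1$ and $\beta\ge0$, we have $\kappa_d(\beta)=1$ if and only if $\beta\ge1-1/d$. For fixed $\beta$ and $d\to\infty$, with implied constants depending on $\beta$,
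\begin{enumerate}
\item[(a)] $d!\le\kappa_d(0)\le O(d\log d)\cdot d!$;
\item[(b)] $\ln\kappa_d(\beta)=I(\beta)d\pm O(\log d)$ if $0<\beta<1/2$;
\item[(c)] $d/3\le\kappa_d(1/2)\le O(d^{3/2}\log d)$;
\item[(d)] $\kappa_d(\beta)=\Theta(\log d)$ if $1/2<\beta<1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Random shifts show that $\kappa_d(\beta)$ is within a factor $O(d\log d)$ of the inverse volume of $B_d(\beta)$. This gives~(a), (b), and the upper bound in~(c). For the lower bound in~(c), each coordinate can be chosen to raise the total height of the surviving walks by almost $1/2$.

In~(d), the volume is bounded away from zero, yet constantly many shifts do not suffice: blocks of coordinates of geometrically increasing length defeat the shifts one at a time. We show that, against random shifts, this strategy is optimal up to a constant factor. Appendix~\ref{app:count} gives the full proof.
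\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:count} give the proportionality rows of Table~\ref{tab:results}. They also show that, in the worst case over weights, neither the number of messages nor the tolerance under wrong messages in Theorem~\ref{thm:robust} can be improved. For fixed $1<b<3/2$, Theorem~\ref{thm:generic}(b) and the Chernoff bound~\eqref{eq:chernoff} give $K(w,b)\ge\exp(I(b-1)n-O(1))$ for every generic $w$.

\section{Conclusion}
We have characterized the horizon information that weighted proportionality requires under item-level upgrade recourse. A tolerance of two chores needs none, whereas a tolerance of one chore needs about $n\log_2n$ bits for almost all weights. Between these values, the worst-case number of messages drops from exponential to logarithmic at one and a half chores.

At that threshold, we have determined the number of bits only up to a constant factor; the number of messages lies between $\Omega(n)$ and $O(n^{3/2}\log n)$. Our lower bounds also use long horizons, necessarily so, since $M$ messages suffice when $m\le M$. The dependence on $M$ remains open, as does the corresponding question for the weaker bundle-level upgrades of \citet{HTchores}.

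\appendix
\section{Omitted Proofs in Section~\ref{sec:count}}
\label{app:count}
We prove Theorem~\ref{thm:count}. Write $B=B_d(\beta)$ and $v=\mathrm{vol}(B)$; clearly $\kappa_d(\beta)\ge1/v$. If $\beta\ge1-1/d$, then $B$ is the whole cube. Otherwise, it misses a neighborhood of $(1,\dots,1)$, so $v<1$. This proves the first assertion. From now on, assume that $d\ge2$.

\subsection{Proof of Parts (a) and (b)}
We first apply the random covering method of \citet{Rogers} to show that
\begin{equation}
\label{eq:rogers}
 \frac1v\le\kappa_d(\beta)\le1+\frac{8d\ln d}{v}.
\end{equation}
The set $B'=(1-1/d)B$ has volume at least $v/4$. Hence $k$ independent uniform translates of $B'$ miss a given point of $\T^d$ with probability at most $e^{-kv/4}$. If $k>8d\ln d/v$, some choice of translates contains all $d^{2d}$ points of the grid with spacing $d^{-2}$. Since $B$ is convex and contains $[0,1/d]^d$, we have $B'+[0,d^{-2}]^d\subseteq B$. The same translates of $B$ therefore cover $\T^d$.

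For $\beta=0$, the polytope is a simplex of volume $1/d!$, which proves~(a).

Let $0<\beta<1/2$ and $S_d=V_1+\dots+V_d$. If $d$ numbers have a nonpositive sum, then some cyclic rotation of them has only nonpositive partial sums: start immediately after a largest partial sum. By symmetry,
\[
 \frac1d\Pr[S_d\le\beta d]\le v\le\Pr[S_d\le\beta d+1].
\]
With $\lambda$ attaining the maximum in~\eqref{eq:rate}, Markov's inequality for $e^{-\lambda S_d}$ gives
\begin{equation}
\label{eq:chernoff}
 \Pr[S_d\le\beta d+c]\le e^{\lambda c-I(\beta)d}\qquad\text{for every }c.
\end{equation}
The theorem of \citet{BR}, applied to the uniform distribution, states that $\Pr[S_d\le\beta d]=\Theta(d^{-1/2}e^{-I(\beta)d})$. Thus $\ln v=-I(\beta)d\pm O(\log d)$, and~\eqref{eq:rogers} proves~(b).\qed

\subsection{Proof of Part (c)}
By the theorem of \citet{SA}, a walk with independent steps from a symmetric continuous distribution stays nonpositive for $d$ steps with probability $\binom{2d}{d}4^{-d}$. Hence $v=\Omega(d^{-1/2})$, and~\eqref{eq:rogers} gives the upper bound.

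For the lower bound, we claim that any $r\ge1$ points $y_1,\dots,y_r\in\T$ satisfy
\begin{equation}
\label{eq:sawtooth}
 G:=\sup_{y\in\T}\sum_{j=1}^r\{y+y_j\}\ge\frac{r+1}2.
\end{equation}
The function under the supremum has integral $r/2$. Its jumps divide $\T$ into at most $r$ arcs, on each of which it has slope $r$. On an arc of length $\ell$, its integral is at most $G\ell-r\ell^2/2$. The lengths sum to $1$, so their squares sum to at least $1/r$. Thus $r/2\le G-1/2$, as claimed.

Suppose that $\theta^1,\dots,\theta^k$ cover $\T^d$, and fix $\eta<1/2$. We choose $u_1,\dots,u_d$ in order. Walk $j$ starts at zero, takes steps $\{u_p+\theta_p^j\}-1/2$, and is stopped as soon as it exceeds $1$. No walk ever exceeds $3/2$. At every step some walk is still running, since otherwise no completion of $u$ would be covered. Applying~\eqref{eq:sawtooth} to the running walks, we can choose $u_p$ so that the sum of all $k$ heights grows by at least $\eta$. Therefore $\eta d\le3k/2$, and letting $\eta\to1/2$ gives $k\ge d/3$.\qed

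\subsection{Proof of Part (d)}
\paragraph{The lower bound.}
Let $\ell_0=0$ and $\ell_j=\lfloor(\ell_{j-1}+1)/(1-\beta)\rfloor+1$. Then $\ell_j-\ell_{j-1}>1+\beta\ell_j$ and $\ell_j+1\le3(\ell_{j-1}+1)/(1-\beta)$. Suppose that $\ell_k\le d$, and consider any $k$ shifts. For $\ell_{j-1}<i\le\ell_j$, choose $u_i$ so that $\{u_i+\theta_i^j\}$ is sufficiently close to $1$. Then shift $j$ violates the constraint with $p=\ell_j$, so no shift covers $u$. Any covering by $k$ shifts therefore satisfies $d<\ell_k<(3/(1-\beta))^k$, which gives $k=\Omega(\log d)$.

\paragraph{Random shifts.}
Fix an integer $q$ with $(q+1)/(2q)<\beta$, and define $\gamma>0$ by $2\gamma=\beta-(q+1)/(2q)$. Let $\Gamma=\{0,1/q,\dots,(q-1)/q\}$. Choose $\theta_i^j\in\Gamma$ independently and uniformly for $j\in[k]$ and $i\ge1$. For a sequence $g\in\Gamma^{\mathbb N_+}$, define
\[
 W_p^j(g)=\sum_{i\le p}\left(\{g_i+\theta_i^j\}+\frac1q-\beta\right).
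\]
If $g_i$ is $\{u_i\}$ rounded down to $\Gamma$, then $\{u_i+\theta_i^j\}<\{g_i+\theta_i^j\}+1/q$. It therefore suffices to find shifts such that, for every $g$, some $j$ has $W_p^j(g)\le1$ for all $p\le d$.

For fixed $g$, these are $k$ independent random walks. Their steps have mean $-2\gamma$, are less than $1$, and lie in an interval of length $1$. Each walk stays nonpositive forever with a probability $\rho>0$ that does not depend on $g$. Indeed, its supremum is almost surely finite by the law of large numbers, and with positive probability it begins with any prescribed number of smallest steps. Set
\[
 p_0=\lceil\gamma^{-2}\ln k\rceil\qquad\text{and}\qquad R=\lceil\gamma^{-2}(1+\ln q)\rceil.
\]

\paragraph{Many walks survive the first steps.}
For fixed $g$, the Chernoff bound shows that fewer than $\rho k/2$ walks stay nonpositive through step $p_0$ with probability at most $e^{-\rho k/8}$. Only $q^{p_0}=k^{O(1)}$ prefixes of $g$ are relevant. Thus, with probability tending to $1$ as $k\to\infty$, at least $\rho k/2$ walks stay nonpositive through step $p_0$ for every $g$.

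\paragraph{Few walks are high at any later step.}
Call walk $j$ \emph{high at $p$} if $W_p^j(g)>-\gamma p$. For fixed $g$, Hoeffding's inequality bounds the probability of this event by $e^{-2\gamma^2p}$. For $p\ge p_0$, we have $k\le e^{\gamma^2p}$. Hence the probability that some $g$ makes at least $R$ walks high at $p$ is at most
\[
 q^pk^Re^{-2\gamma^2pR}\le q^pe^{-\gamma^2pR}\le e^{-p}.
\]
The sum of these bounds over $p\ge p_0$ tends to zero as $k\to\infty$. Consequently, for every $k$ above a constant depending only on $\beta$, we can fix shifts with both properties for every $g$: at least $\rho k/2$ walks stay nonpositive through step $p_0$, and fewer than $R$ walks are high at each $p\ge p_0$.

\paragraph{Counting the remaining failures.}
Define checkpoints by $p_{r+1}=\lceil(1+\gamma)p_r\rceil$. If $W_p^j(g)>1$ for some $p_r<p\le p_{r+1}$, then
\[
 W_{p_r}^j(g)>1-(p_{r+1}-p_r)\ge-\gamma p_r,
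\]
so walk $j$ was high at $p_r$. At most $1+\log_{1+\gamma}d$ checkpoints lie below $d$. Thus at most $R(1+\log_{1+\gamma}d)$ walks exceed $1$ at a step $p$ with $p_0<p\le d$. For a suitable $k=O(\log d)$, this number is less than $\rho k/2$. For every $g$, some walk then stays at most $1$ through step $d$, as required.\qed

\end{document}
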